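\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Proj}{\mathbf{P}^{d-1}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Higher Integrability and Entropy Limits for Stable Linear
Systems and Irreducible Planar Self-Affine Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for two classes of stationary laws, the existence of a
density forces that density into $L^p$ for some $p>1$, so that its
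differential entropy cannot be $-\infty$. The first class consists of
the stationary laws of $X_{n+1}=AX_n+\xi_n$, where $A$ is any
invertible stable matrix and the i.i.d.\ noise has only the
logarithmic moment needed for such a law to exist. The second consists
of the planar self-affine measures whose linear parts have no common
invariant line, with arbitrary overlaps. Kittle and Kogler recently
proved this property for self-similar measures. For affine maps,
Besicovitch sets obstruct the natural covering argument. We overcome
this by showing that if higher integrability fails, then the position
of a point determines the direction of the thin cylinders containing
it. For the linear systems, under a second logarithmic moment of the
noise and for initial states with finite entropy and logarithmic
moment, we prove that the state entropy always has a limit. The limit
is finite exactly when the stationary law has a density, and it then
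equals the stationary entropy exactly when the state densities
converge in measure to that density.
\end{abstract}

\begin{IEEEkeywords}
Differential entropy, convergence, higher integrability, linear
systems, self-affine measures.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

When does the mechanism that generates a sequence of densities supply
the integrability needed for their entropies to converge? Sufficient
conditions for
\begin{equation}\label{eq:question}
  f_n\to f \quad\Longrightarrow\quad H(f_n)\to H(f)
\end{equation}
were given by Godavarti and Hero~\cite{GH}, Piera and
Parada~\cite{PP}, and Ghourchian, Gohari, and Amini~\cite{GGA}.
Godavarti~\cite{G} derived all of them from an Orlicz bound on
$\abs{\log f_n}$, assuming that $H(f)$ is finite. He also observed
that convergence in measure makes the densities uniformly integrable
but does not do the same for $f_n\abs{\log f_n}$.

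Such hypotheses can be hard to check for the simplest dynamics.
Consider a stable linear system driven by discrete symbols. If its
stationary law has a density, that density arises from infinitely many
singular inputs, and it is not evident that its entropy is finite. We
show that here, and for most randomly switched systems in the plane,
integrability of the density improves itself to $L^p$ integrability.

The earlier results of this kind concern self-similar measures.
Shmerkin and Solomyak~\cite{SS} obtained $L^p$ densities outside small
sets of parameters. Varj\'u~\cite{V} obtained $L\log L$ densities for
explicit Bernoulli convolutions. The closest work is that of Kittle
and Kogler~\cite{KK}, who proved that every absolutely continuous
self-similar measure has an $L^p$ density for some $p>1$.

Two difficulties arise beyond finite systems of similarities.
Heavy-tailed noise can move mass across arbitrarily many scales in one
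step. Noncommuting affine maps produce thin cylinders in infinitely
many directions, and Besicovitch's construction shows that general
families of this shape obey no maximal inequality.

Our stopping arguments descend from Gehring's lemma~\cite{Ge} and from
the level-set inequality of Nazarov, Peres, and
Volberg~\cite[Sec.~3]{NPV}. Passing by Fourier transform from almost
invariant functions to measures on projective space is an idea
familiar from Margulis's expanders~\cite{M}. Deducing invariance from
an equality of entropies is in the spirit of Ledrappier~\cite{L}. Our
covering lemma combines the selection method of C\'ordoba and
Fefferman~\cite{CF} with the directional subsets of rectangles used by
Lacey and Li~\cite{LL}.

\subsection*{Contributions}

\begin{enumerate}
\item \textbf{Arbitrary noise} (Section~\ref{sec:linear}):
  In every dimension, an absolutely continuous stationary law of an
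  invertible stable linear system with i.i.d.\ noise has an $L^p$
  density for some $p>1$ (Theorem~\ref{thm:linear}).

\item \textbf{The state entropy} (Section~\ref{sec:state}):
  For these systems, under logarithmic moment conditions and finite
  initial entropy, a stationary density has finite entropy
  and~\eqref{eq:question} is an equivalence
  (Theorem~\ref{thm:state}).

\item \textbf{A dichotomy} (Section~\ref{sec:dichotomy}):
  In dimension $d\ge2$, under Furstenberg's conditions on the inverse
  transposes of the linear parts, either a self-affine density lies in
  some $L^p$ with $p>1$, or the position determines the limiting
  direction (Theorem~\ref{thm:dichotomy}).

\item \textbf{The plane} (Section~\ref{sec:plane}):
  An absolutely continuous planar self-affine measure has an $L^p$
  density for some $p>1$ if its linear parts have no common invariant
  line or are simultaneously diagonalizable
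  (Theorem~\ref{thm:plane}). No separation or arithmetic hypothesis is
  needed.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\lambda$ for Lebesgue measure, $B$ for the open Euclidean
unit ball, and $\Proj$ for the space of lines through the origin
of~$\Rd$. Logarithms are natural, and $D(\cdot\Vert\cdot)$ is relative
entropy. The constant $C$ may change from line to line.

Let $\gamma$ be the pdf proportional to $(1+\abs{x})^{-d-1}$. If
$\E\log^+\abs{Y}<\infty$, set
\begin{equation}\label{eq:H}
  H(Y)=-\E\log\gamma(Y)-D(P_Y\Vert\gamma)\in[-\infty,\infty).
\end{equation}
This equals $H(f)=-\int f\log f$ if $Y$ has a density $f$, and equals
$-\infty$ if $Y$ has no density. It is finite if $f\in L^p$ for some
$p>1$, because $f\log^+f\le f^p/(p-1)$. For pdfs with a pdf as limit,
convergence in measure and in $L^1$ are equivalent~\cite{G}.

\subsection{The two models}

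\begin{definition}[Linear system]\label{def:linear}
Let $A$ be an invertible $d\times d$ matrix of spectral radius less
than~$1$. Let $\xi,\xi_0,\xi_1,\dots$ be i.i.d.\ in $\Rd$ with
$\E\log^+\abs{\xi}<\infty$. The system $X_{n+1}=AX_n+\xi_n$ has as its
stationary law the law $\nu$ of $X=\sum_{k\ge0}A^k\xi_k$.
\end{definition}

The moment condition loses no generality. If a stationary law exists,
the series converges in law, hence almost surely. Then
$\abs{\xi_k}\le\norm{A^{-1}}^k$ eventually, and the Borel--Cantelli
lemma gives $\E\log^+\abs{\xi}<\infty$.

\begin{definition}[Self-affine measure]\label{def:affine}
Let $g_i(x)=A_ix+b_i$, $1\le i\le N$, be invertible affine maps of
$\Rd$ that strictly contract a common norm. Let $p_i>0$ sum to~$1$.
The \emph{self-affine measure} is the unique probability measure with
$\nu=\sum_ip_i\,g_i\nu$, where $g_i\nu$ is the image measure.
\end{definition}

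This $\nu$ has compact support. It is the stationary law of the system
that applies $g_i$ with probability $p_i$ at each step. Let
$\omega_1,\omega_2,\dots$ be i.i.d.\ with law $(p_i)$, and write
$\omega|n=\omega_1\cdots\omega_n$. For a word $w=w_1\cdots w_n$, put
$g_w=g_{w_1}\circ\dots\circ g_{w_n}$, and let $A_w$ and $p_w$ be the
corresponding products. Then $X=\lim_ng_{\omega|n}(0)$ has law~$\nu$.
A superscript $(n)$ indicates a variable computed from
$(\omega_{n+1},\omega_{n+2},\dots)$, so that
$X=g_{\omega|n}(X^{(n)})$. For a density $\rho$ we write
$g_i\rho=\abs{\det A_i}^{-1}\rho\circ g_i^{-1}$.

\subsection{Classical tools}

Invertible matrices $M_1,\dots,M_N$ satisfy \emph{Furstenberg's
conditions} if they preserve no finite union of nonzero proper
subspaces, and some sequence of their products, normalized to have
norm~$1$, converges to a matrix of rank one.

\begin{theorem}[Furstenberg, Guivarc'h--Raugi; see
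{\cite[Part~A, Ch.~III]{BL}}]\label{thm:F}
Let $d\ge2$ and assume Furstenberg's conditions. There is a unique
probability measure $\eta$ on $\Proj$ with $\eta=\sum_ip_iM_i\eta$. It
has no atoms. Almost surely,
$M_{\omega_1}\cdots M_{\omega_n}\eta\to\delta_\Xi$ weakly, where $\Xi$
is a random line with law~$\eta$.
\end{theorem}

We always take $M_i=A_i^{-\top}$. Thus
$\Xi=A_{\omega|n}^{-\top}\Xi^{(n)}$.

\begin{theorem}[Tartar~\cite{T}, G\'erard~\cite{Gd}]\label{thm:T}
Let $u_k\to0$ weakly in $L^2(\Rd)$, and let $\mathcal F$ be the
unitary Fourier transform. There are a subsequence and a nonnegative
Radon measure $\mu$ on $\Rd\times\Proj$ such that
\[
  \int\abs{\mathcal F(\phi u_k)(\zeta)}^2\chi(\R\zeta)\,d\zeta
  \to\int\abs{\phi(x)}^2\chi(\theta)\,d\mu(x,\theta)
\]
for all $\phi\in C_c(\Rd)$ and $\chi\in C(\Proj)$.
\end{theorem}

\subsection{Entropy under vanishing noise}

The following fact is standard; compare~\cite{LZ}.

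\begin{lemma}\label{lem:noise}
Let $Y$ and $Z$ be independent with finite logarithmic moments, and
let $T_n\to0$ be matrices. Then $H(Y+T_nZ)\to H(Y)$ in
$[-\infty,\infty)$.
\end{lemma}

\begin{proof}
Conditioning on $Z$ gives $H(Y+T_nZ)\ge H(Y)$. In~\eqref{eq:H}, the
first term converges by dominated convergence, and relative entropy is
weakly lower semicontinuous. Hence $\limsup_nH(Y+T_nZ)\le H(Y)$.
\end{proof}

\section{Linear Systems with Arbitrary Noise}\label{sec:linear}

\begin{theorem}[Higher integrability]\label{thm:linear}
If the stationary law $\nu$ of Definition~\ref{def:linear} has a
density $f$, then $f\in L^p(\Rd)$ for some $p>1$.
\end{theorem}

\begin{proof}
We stop the partial sums when they enter a region of average density
above~$s$. The logarithmic moment shows that most entrances occur at a
time matched to the size of the region. The rest of the series is then
a rescaled copy of $\nu$, which rarely raises the density by a large
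factor.

By grouping terms of the series, assume $\norm{A}\le1/4$. By scaling
the noise, assume $\PP(\abs{X}<1/2)\ge1/2$. Put
\[
  S_n=\sum_{k<n}A^k\xi_k,\qquad B_n=A^nB,\qquad
  T(s)=\int(f-s)^+ .
\]
Each $B_n$ is open, convex and symmetric, and
$B_{n+1}\subset\frac14B_n$. Fix $s\ge1/\lambda(B)$. No constant below
depends on~$s$.

\medskip\noindent
\textbf{Step 1: Heavy sets.}\;
Call $x+B_n$ \emph{heavy} if $\nu(x+B_n)>s\lambda(B_n)$. This forces
$n\ge1$. For $n=1,2,\dots$ in turn, choose a maximal family of heavy
translates of $B_n$ that are disjoint from one another and from all
sets already chosen. Enumerate the chosen sets as $Q_j=x_j+B_{n_j}$,
and put $Q_j^*=x_j+2B_{n_j}$. By maximality,
\begin{equation}\label{eq:vitali}
  x+B_n\text{ heavy}\ \Longrightarrow\
  x\in\bigcup_{j:\,n_j\le n}Q_j^* .
\end{equation}
Since $s\lambda(Q_j)<\nu(Q_j)\le\frac s2\lambda(Q_j)
+\int_{Q_j}(f-\frac s2)^+$, we have
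\begin{equation}\label{eq:mass}
  m:=s\sum_j\lambda(Q_j)\le2T(s/2).
\end{equation}
The averages of $f$ over $x+B_n$ converge to $f$ in $L^1$.
Thus~\eqref{eq:vitali} gives $f\le s$ a.e.\ outside $\bigcup_jQ_j^*$.

Let $\tau\ge1$ be the first $n$ such that $S_n\in Q_j^*$ for some $j$
with $n_j\le n$, and let $J$ be the least such~$j$. The sets $Q_j^*$
are open and $S_n\to X$, so $\tau=\infty$ implies
$X\notin\bigcup_jQ_j^*$. Hence $\PP(X\in\cdot\,,\tau=\infty)$ has
density at most~$s$.

\medskip\noindent
\textbf{Step 2: The unstopped mass.}\;
Put $\mu_n=\PP(S_n\in\cdot\,,\tau>n)$. Suppose that
$F=y+\frac14B_n$ has $\mu_n(F)>0$. By~\eqref{eq:vitali}, $F$ contains
a point $x$ for which $x+B_n$ is not heavy. Write $X=S_n+A^nX'$, where
$X'\sim\nu$ is independent of $S_n$. If $S_n\in F$ and
$\abs{X'}<1/2$, then $X\in x+B_n$. Therefore
$\mu_n(F)\le2s\lambda(B_n)$ for every~$y$. For a Borel set $G$,
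integrating $\mu_n(G\cap(y+\frac14B_n))$ over $y$ gives
\begin{equation}\label{eq:killed}
  \mu_n(G)\le2\cdot4^d\,s\,\lambda\bigl(G+\tfrac14B_n\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 3: Late entrances.}\;
We claim that for all $j$ and all $l\ge0$,
\begin{equation}\label{eq:entrance}
  \PP(J=j,\ \tau=n_j+l)\le a_l\,s\lambda(Q_j),
\end{equation}
where $a_l=C\,\E\min\{1,4^{1-l}(1+\abs{\xi})\}$.

Set $n=n_j+l$ and condition on $\xi_{n-1}=z$. The event
in~\eqref{eq:entrance} requires $\tau>n-1$ and $S_{n-1}\in G$, where
\[
  G=\begin{cases}
    Q_j^*-A^{n-1}z, & l=0,\\
    (Q_j^*-A^{n-1}z)\setminus Q_j^*, & l\ge1 .
  \end{cases}
\]
Its conditional probability is thus at most $\mu_{n-1}(G)$. The set
$G+\frac14B_{n-1}$ always lies in a translate of $B_{n_j-1}$, whose
volume is $\abs{\det A}^{-1}\lambda(Q_j)$. If
$r=4^{1-l}(1+\abs{z})<1$, then $l\ge2$, and the map
$x\mapsto A^{-n_j}(x-x_j)$ sends $G+\frac14B_{n-1}$ into the shell
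$\{2-r\le\abs{x}\le2+r\}$. In that case $G+\frac14B_{n-1}$ has volume
at most $Cr\lambda(Q_j)$. Now~\eqref{eq:killed} proves the claim.

The logarithmic moment gives
\[
  a:=\sum_{l\ge0}a_l\le C\bigl(1+\E\log(1+\abs{\xi})\bigr)<\infty .
\]
In particular, $\PP(\tau<\infty)\le am$.

\medskip\noindent
\textbf{Step 4: Restarting.}\;
On $\{\tau<\infty\}$ write $X=S_\tau+A^\tau X'$. Given the history up
to $\tau$, the vector $X'$ has law~$\nu$. Let
$\Gamma=\{x:\abs{x}\le K,\ f(x)\le K\}$, and fix $K$ and $L$ so large
that
\[
  \sum_{l>L}a_l+a\,\nu(\Gamma^c)\le\tfrac18 .
\]
Let $h$ be the density of
$\PP(X\in\cdot\,,\ \tau<\infty,\ \tau\le n_J+L,\ X'\in\Gamma)$. The
rest of $\{\tau<\infty\}$ has probability at most $m/8$. By Step~1,
\begin{equation}\label{eq:split}
  f\le s+h+h',\qquad h'\ge0,\quad\int h'\le m/8 .
\end{equation}

Condition on a history with $J=j$ and $\tau=n_j+l$. The law of $X$
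restricted to $\{X'\in\Gamma\}$ then has density at most
$K\abs{\det A}^{-n_j-l}$ and is carried by
$\widetilde Q_j=x_j+(K+2)B_{n_j}$. Since
$\lambda(Q_j)=\abs{\det A}^{n_j}\lambda(B)$,
summing~\eqref{eq:entrance} over $l\le L$ gives
$h\le Cs\sum_j\1_{\widetilde Q_j}$.

If $n_i\ge n_j$ and $\widetilde Q_i$ meets $\widetilde Q_j$, then
$Q_i\subset x_j+(2K+5)B_{n_j}$. The $Q_i$ are disjoint, so
\[
  \int\Bigl(\sum_j\1_{\widetilde Q_j}\Bigr)^2
  \le2(K+2)^d(2K+5)^d\sum_j\lambda(Q_j).
\]
Thus $\int h^2\le C_0sm$ for a constant $C_0$. Take $M=8C_0$ and use
$(h-Ms)^+\le h^2/(Ms)$. By~\eqref{eq:split} and~\eqref{eq:mass},
\[
  T\bigl((M+1)s\bigr)\le\frac m8+\frac m8\le\frac12\,T(s/2).
\]
This holds for all large $s$, so $T(s)\le Cs^{-\alpha}$ for some
$\alpha>0$. Since also $T\le1$,
\[
  \int f^p=p(p-1)\int_0^\infty s^{p-2}T(s)\,ds<\infty
\]
for $1<p<1+\alpha$.
\end{proof}

\begin{example}[Sharpness]
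Invertibility cannot be dropped, since for $A=0$ every law is
stationary for some noise. The exponent cannot be chosen independently
of the noise. A gamma law of shape $\alpha<1$ is selfdecomposable, so
for each $A\in(0,1)$ it is stationary for a suitable noise. Its
density is in $L^p$ only for $p<1/(1-\alpha)$.
\end{example}

\section{Convergence of the State Entropy}\label{sec:state}

\begin{theorem}[State entropy]\label{thm:state}
In Definition~\ref{def:linear}, assume
$\E(\log^+\abs{\xi})^2<\infty$. Let $X_0$ be independent of the noise,
with $\E\log^+\abs{X_0}<\infty$ and $H(X_0)$ finite. Let $f_n$ be the
density of $X_n$.
\begin{enumerate}
\item[\textup{(i)}] $H(f_n)$ converges in $[-\infty,\infty)$. The
  limit is finite if and only if $\nu$ has a density.
\item[\textup{(ii)}] If $\nu$ has a density $f$, then $H(f)$ is finite
  and $\lim_nH(f_n)\le H(f)$. Equality holds if and only if
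  $f_n\to f$ in measure.
\item[\textup{(iii)}] Equality holds in \textup{(ii)} whenever the
  characteristic function of $\xi$ has no zeros.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\norm{A^k}\le Cr^k$ for some $r<1$. Hence
\begin{align*}
  \E\log(1+\abs{X})&\le\sum_k\E\log(1+Cr^k\abs{\xi})\\
  &\le C\bigl(1+\E(\log^+\abs{\xi})^2\bigr)<\infty .
\end{align*}
Each $X_n$ has a finite logarithmic moment, and
$H(X_n)\ge H(A^nX_0)>-\infty$.

Let $X'\sim\nu$ be independent of $X_0$ and the noise, and put
$Y_n=X_n+A^nX'$. This is the state of the same system started at
$X_0+X'$. So $X'\to Y_0\to Y_1\to\cdots$ is a Markov chain, and the
finite quantities
\[
  I_n=I(X';Y_n)=H(Y_n)-H(X_n)
\]
decrease to some $I_\infty\ge0$. Also, $Y_n-A^nX_0$ has law $\nu$ and
is independent of $X_0$. Lemma~\ref{lem:noise} gives $H(Y_n)\to H(X)$,
and therefore
\[
  H(f_n)\to H(X)-I_\infty .
\]

\medskip\noindent
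\textbf{(i):}\; By Theorem~\ref{thm:linear}, $H(X)$ is finite exactly
when $\nu$ has a density.

\medskip\noindent
\textbf{(ii):}\; It remains to decide when $I_\infty=0$. Let $L_n$ be
the density of $P_{X',Y_n}$ with respect to
$\Pi_n=P_{X'}\otimes P_{Y_n}$, and let $h_n$ be the density of $Y_n$.
Translation is continuous in $L^1$, so $h_n\to f$ in $L^1$ and
\begin{align*}
  \int\abs{L_n-1}\,d\Pi_n
  &=\E\norm{f_n-h_n(\cdot+A^nX')}_1\\
  &=\norm{f_n-f}_1+o(1).
\end{align*}
If $I_\infty=0$, Pinsker's inequality gives $f_n\to f$ in $L^1$.

For the converse we use an Orlicz bound, as in~\cite{G}. Put
$k(t)=t\log t-t+1\ge0$, so that $I_n=\int k(L_n)\,d\Pi_n$. By the
de~la Vall\'ee--Poussin theorem, there is a convex nondecreasing
superlinear $\Phi\ge0$ with $\int\Phi(k(L_0))\,d\Pi_0<\infty$. Since
$\Phi\circ k$ is convex, data processing gives the same bound for
every~$n$. The variables $k(L_n)$ are thus uniformly integrable under
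the respective laws $\Pi_n$. If $f_n\to f$, they also tend to $0$ in
probability, so $I_n\to0$.

\medskip\noindent
\textbf{(iii):}\; The characteristic function of $X$ is the product of
those of $S_n$ and $A^nX'$. The first has no zeros and the second
tends to~$1$, so that of $X$ has no zeros. By Wiener's Tauberian
theorem, for each $\varepsilon>0$ there is a finite sum
$\sum_jc_jf(\cdot-y_j)$ within $\varepsilon$ of $f_0$ in $L^1$. In
particular, $\abs{\sum_jc_j-1}\le\varepsilon$. The dynamics acts as a
linear contraction on $L^1$, so $f_n$ is within $\varepsilon$ of
$\sum_jc_jf(\cdot-A^ny_j)$. Hence
$\limsup_n\norm{f_n-f}_1\le2\varepsilon$.
\end{proof}

\begin{example}[Strict inequality]
Let $A=1/2$ and let $\xi$ be uniform on $\{0,1/2\}$. Then
$f=\1_{[0,1]}$ and $H(f)=0$. If $X_0$ is uniform on $[0,1/2]$, each
$X_n$ is uniform on a set of length $1/2$, so $H(f_n)=-\log2$.
\end{example}

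\section{A Dichotomy for Self-Affine Densities}\label{sec:dichotomy}

We now turn to the measures of Definition~\ref{def:affine}.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $d\ge2$, let $\nu$ be self-affine with density $f$, and suppose
that the matrices $A_i^{-\top}$ satisfy Furstenberg's conditions. Then
$f\in L^p$ for some $p>1$, or $\Xi$ is almost surely a measurable
function of~$X$.
\end{theorem}

\begin{proof}
Assume that $\int f^p=\infty$ for every $p>1$. We build almost
stationary densities that concentrate on the peaks of $f$, and we read
off $\Xi$ from the directions in which they oscillate.

Put $\pi_i=p_i\,g_if/f$ on $\{f>0\}$ and $\pi_i=p_i$ elsewhere. Then
$\pi_i(X)=\PP(\omega_1=i\mid X)$. Define
\[
  \Lambda=\log f(X),\quad\Lambda'=\log f(X^{(1)}),\quad
  \Delta=\Lambda-\Lambda' .
\]
With $c_i=\log(p_i/\abs{\det A_i})$, we have almost surely
\begin{equation}\label{eq:cocycle}
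  \Delta=c_{\omega_1}-\log\pi_{\omega_1}(X).
\end{equation}
Thus $\Delta\ge\min_ic_i$ and $\E[e^\Delta\mid X]\le\sum_ie^{c_i}$, so
\begin{equation}\label{eq:expmoment}
  \E\bigl[e^{\abs{\Delta}}\mid X\bigr]\le C .
\end{equation}
The variables $\Lambda$ and $\Lambda'$ have the same law. Hence
\begin{equation}\label{eq:meanzero}
  \E[\Psi(\Lambda)-\Psi(\Lambda')]=0
\end{equation}
for every bounded Lipschitz $\Psi$. Truncation and dominated
convergence extend this to every Lipschitz $\Psi$. In particular,
$\E\Delta=0$.

\medskip\noindent
\textbf{Step 1: Almost stationary densities.}\;
For $k\ge2$ we have $\E e^{\Lambda/k}=\infty$. Choose $t_k$ such that
$Z_k=\E e^{\min(\Lambda,t_k)/k}\ge k$, and put
\[
  \psi_k(t)=Z_k^{-1}e^{\min(t,t_k)/k},\qquad
  \rho_k=f\,\psi_k(\log f),
\]
with $\rho_k=0$ where $f=0$. The $\rho_k$ are pdfs carried by the
support of $\nu$, and $\rho_k\le f^{1+1/k}/k\to0$ a.e. For $t$ between
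$\Lambda$ and $\Lambda'$,
\begin{equation}\label{eq:slow}
  \abs{\psi_k(t)-\psi_k(\Lambda)}
  \le k^{-1}\psi_k(\Lambda)\,\abs{\Delta}\,e^{\abs{\Delta}/2}.
\end{equation}
Since $\psi_k(\Lambda)$ is a function of $X$ with mean~$1$,
\eqref{eq:expmoment} gives
\begin{equation}\label{eq:almost}
  \sum_i\norm{p_i\,g_i\rho_k-\pi_i\rho_k}_1
  =\E\abs{\psi_k(\Lambda')-\psi_k(\Lambda)}\le\frac Ck .
\end{equation}
Likewise, \eqref{eq:slow} and~\eqref{eq:meanzero}, with $\Psi$ an
antiderivative of the bounded function $\psi_k$, give
\begin{equation}\label{eq:drift}
  \bigl\lvert\E[\psi_k(\Lambda)\Delta]\bigr\rvert\le C/k .
\end{equation}
By~\eqref{eq:almost}, every weak limit point of $\rho_k\,dx$ is
stationary and so equals~$\nu$. Using~\eqref{eq:almost} again,
\begin{equation}\label{eq:weak}
  \rho_k\,dx\to\nu,\qquad
  \pi_i\rho_k\,dx\to p_i\,g_i\nu=\pi_i\nu\quad\text{weakly}.
\end{equation}

\medskip\noindent
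\textbf{Step 2: The posterior does not oscillate.}\;
The vector $\pi=(\pi_i)$ is only measurable, and the $\rho_k$
concentrate on sets of vanishing measure. We show that $\pi$ can still
be replaced by a continuous vector. By~\eqref{eq:cocycle},
\eqref{eq:drift}, \eqref{eq:weak} and $\E\Delta=0$,
\begin{align*}
  \int\rho_k\sum_i\pi_i\log\pi_i
  &=\sum_ic_i\int\pi_i\rho_k-\E[\psi_k(\Lambda)\Delta]\\
  &\to\sum_ip_ic_i=\int\sum_i\pi_i\log\pi_i\,d\nu .
\end{align*}
Let $r(x)$ be a continuous probability vector with entries bounded
away from~$0$. Testing~\eqref{eq:weak} against $\log r_i$, we obtain
\begin{equation}\label{eq:KL}
  \int D(\pi\Vert r)\,\rho_k\to\int D(\pi\Vert r)\,d\nu .
\end{equation}
The right side can be made arbitrarily small. Indeed, take
$r=(1-t)r'+t/N$ and let the continuous probability vector $r'$ tend to
$\pi$ in $L^1(\nu)$. The limit of the right side is then at most
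$-\log(1-t)$.

Fix $\varepsilon>0$. By~\eqref{eq:KL}, Pinsker's inequality
and~\eqref{eq:almost}, we can choose $r$ so that for all~$i$,
\begin{equation}\label{eq:cont}
\begin{gathered}
  \int\abs{\pi_i-r_i}\,d\nu\le\varepsilon,\\
  \limsup_k\norm{p_i\,g_i\rho_k-r_i\rho_k}_1\le\varepsilon .
\end{gathered}
\end{equation}

\medskip\noindent
\textbf{Step 3: Directions of oscillation.}\;
The functions $u_k=\sqrt{\rho_k}$ have unit $L^2$ norm and tend to $0$
a.e., hence weakly in $L^2$. Pass to a subsequence and let $\mu$ be
given by Theorem~\ref{thm:T}. Taking $\chi=1$ shows that the first
marginal of $\mu$ is~$\nu$.

Put $U_iu=\abs{\det A_i}^{-1/2}u\circ g_i^{-1}$ and
$\hat g_i(x,\theta)=(g_ix,A_i^{-\top}\theta)$. We have
$\phi\,U_iu=U_i((\phi\circ g_i)u)$ and
\[
  \abs{\mathcal F(U_iu)(\zeta)}^2
  =\abs{\det A_i}\,\abs{\mathcal Fu(A_i^\top\zeta)}^2 .
\]
By a change of variables, Theorem~\ref{thm:T} associates the measure
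$p_i\hat g_i\mu$ with the sequence $\sqrt{p_i}\,U_iu_k$. Since $r_i$
is continuous, it associates $r_i\mu$ with $\sqrt{r_i}\,u_k$.
By~\eqref{eq:cont} and $(\sqrt a-\sqrt b)^2\le\abs{a-b}$,
\[
  \limsup_k\norm{\sqrt{p_i}\,U_iu_k-\sqrt{r_i}\,u_k}_2
  \le\sqrt\varepsilon .
\]
The integrals of $\abs{\phi}^2\chi$ against $p_i\hat g_i\mu$ and
$r_i\mu$ therefore differ by at most
$2\sqrt\varepsilon\,\norm{\phi}_\infty^2\norm{\chi}_\infty$. Letting
$\varepsilon\to0$ and using the first line of~\eqref{eq:cont}, we get
\begin{equation}\label{eq:equiv}
  p_i\,\hat g_i\mu=\pi_i(x)\,\mu\qquad(1\le i\le N).
\end{equation}

\medskip\noindent
\textbf{Step 4: Identification.}\;
Summing~\eqref{eq:equiv} gives $\mu=\sum_ip_i\hat g_i\mu$. The second
marginal of $\mu$ is therefore the measure $\eta$ of
Theorem~\ref{thm:F}. Almost surely, the two marginals of
$\hat g_{\omega|n}\mu$ converge to $\delta_X$ and $\delta_\Xi$. As
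$\mu=\E\,\hat g_{\omega|n}\mu$, it follows that $\mu$ is the law of
$(X,\Xi)$.

Iterating~\eqref{eq:equiv}, we find for each word $w$ of length $n$ a
function $\pi_w$ of $x$ alone such that
\[
  \PP\bigl(\omega|n=w,\ (X,\Xi)\in\cdot\,\bigr)
  =p_w\,\hat g_w\mu=\pi_w(x)\,\mu .
\]
Thus $\omega$ and $\Xi$ are conditionally independent given~$X$. But
$\Xi$ is a function of $\omega$. Its conditional law given $X$ must
therefore be a point mass.
\end{proof}

\begin{corollary}[Separated directions]\label{cor:separated}
In the setting of Theorem~\ref{thm:dichotomy}, suppose that the
measures $A_i^{-\top}\eta$ are mutually singular. Then $f\in L^p$ for
some $p>1$.
\end{corollary}

\begin{proof}
By hypothesis, $\Xi$ determines $\omega_1$. If the conclusion fails,
$X$ determines $\Xi$, so $\pi_{\omega_1}(X)=1$.
Then~\eqref{eq:cocycle} gives
$\log f(X)-\log f(X^{(n)})=\sum_{k\le n}c_{\omega_k}$. The left side
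is tight and the right side is a random walk, so every $c_i$ is~$0$.
Hence $f(X)$ is shift invariant, and thus almost surely constant. This
makes $f$ bounded, a contradiction.
\end{proof}

The singularity hypothesis holds, for example, when the $A_i^{-\top}$
map a nonempty closed subset of $\Proj$ into disjoint subsets of
itself. It places no restriction on the translations~$b_i$.

\section{Planar Self-Affine Measures}\label{sec:plane}

In the plane, the second alternative of Theorem~\ref{thm:dichotomy}
also leads to higher integrability, because it restores a covering
inequality.

\subsection{A covering lemma}

A \emph{box} is a set
\[
  R=\{(x_1,x_2):x_1\in I,\ \abs{x_2-\ell(x_1)}<h\},
\]
where $I$ is a bounded open interval, $h>0$, and $\ell$ is an affine
function of slope~$s$. Given a Borel function
$v:\R^2\to\R\cup\{\infty\}$, define
\[
  R^v=\{x\in R:\abs{v(x)-s}\,\abs{I}\le h\}.
\]
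No regularity of $v$ is assumed.

\begin{lemma}\label{lem:cover}
Let $E$ be a Borel set and $0<\delta\le1$. If every box $R$ in a
countable family satisfies $\lambda(E\cap R^v)\ge\delta\lambda(R)$,
then the union of the family has measure at most
$360\,\delta^{-2}\lambda(E)$.
\end{lemma}

\begin{proof}
It suffices to treat a finite family. Examine the boxes in order of
nonincreasing $\abs{I}$. Select a box $R'$ if the part of $(R')^v$
covered by the sets $R^v$ of previously selected boxes has measure at
most $\frac\delta2\lambda(R')$. Each selected box then accounts for a
new part of $E$ of measure at least $\frac\delta2\lambda(R')$. So the
selected boxes have total area at most $2\lambda(E)/\delta$.

Let $R^*$ be obtained from $R$ by replacing $I$ with its concentric
triple and $h$ with $5h$. Put $F=\sum_{R\text{ selected}}\1_{R^*}$.
Then $\norm{F}_1\le30\lambda(E)/\delta$. Let $\mathcal MF$ be the
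centered maximal function of $F$ along vertical lines. We show that
$\mathcal MF>\delta/4$ on every box. This is clear on the open set
$R^*$ when $R$ is selected.

Let $R'$, with data $I',\ell',s',h'$, be rejected. Let $\mathcal S$
consist of the previously selected boxes $R$ for which $R^v$ meets
$(R')^v$. For $R\in\mathcal S$, a common point and the inequality
$\abs{I'}\le\abs{I}$ show that $I'$ lies in the triple of $I$ and that
$\abs{s-s'}\abs{I'}\le h+h'$. At that point
$\abs{\ell-\ell'}<h+h'$, and so
\begin{equation}\label{eq:close}
  \abs{\ell-\ell'}<2(h+h')\quad\text{on }I'.
\end{equation}
If some $R\in\mathcal S$ has $h\ge h'$, then $R'\subset R^*$ and we
are done.

Otherwise $h<h'$ throughout $\mathcal S$. Since $R'$ was rejected and
$\lambda(R\cap R')\le2h\abs{I'}$, we have
$\sum_{\mathcal S}h>\delta h'/2$. Fix $x\in R'$. By~\eqref{eq:close},
the vertical segment of length $20h'$ centered at $x$ contains a full
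cross-section of $R^*$, of length $10h$, for each $R\in\mathcal S$.
The average of $F$ on this segment therefore exceeds $\delta/4$.

The one-dimensional maximal inequality and Fubini's theorem now give
$\lambda(\mathcal MF>\delta/4)\le12\norm{F}_1/\delta$.
\end{proof}

\subsection{Higher integrability}

\begin{theorem}[Planar self-affine measures]\label{thm:plane}
Let $\nu$ be a self-affine measure on $\R^2$. Suppose that the
matrices $A_i$ have no common invariant line, or are simultaneously
diagonalizable over~$\R$. If $\nu$ has a density $f$, then $f\in L^p$
for some $p>1$. In particular, $H(f)$ is finite.
\end{theorem}

\begin{proof}
After a linear change of coordinates, one of the following holds:
\begin{enumerate}
\item[(a)] every $A_i$ is a similarity;
\item[(b)] every $A_i$ is diagonal or antidiagonal;
\item[(c)] the $A_i$ satisfy Furstenberg's conditions.
\end{enumerate}
To see this, consider the semigroup generated by the matrices
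$A_i/\abs{\det A_i}^{1/2}$. If it is bounded, its closure is a compact
group, which gives~(a). If it is unbounded, it has a normalized limit
of rank one. Then either (c) holds or it permutes a finite set of
lines. Three or more lines would make it finite. Two lines give~(b),
and so does one line, by hypothesis. Case~(a) is the theorem of Kittle
and Kogler~\cite{KK}; the argument below includes it.

In the plane, $A_i^{-\top}$ is a scalar multiple of the conjugate of
$A_i$ by a quarter turn. So Theorem~\ref{thm:dichotomy} applies in
case~(c), and we may assume there that $V=\Xi^\perp$ is a measurable
function of~$X$. The law of $V$ has no atoms, and
$V=A_{\omega|n}V^{(n)}$.

Rescale so that $\nu(B)=1$. Put $q=\min_ip_i$ and $\beta=q/2$.

\medskip\noindent
\textbf{Step 1: Boxes around cylinders.}\;
We find $\kappa\ge1$ and, for every word $w$, a box
$R_w\supset g_wB$ with
\begin{equation}\label{eq:boxes}
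  \lambda(R_w)\le4\kappa\abs{\det A_w},\qquad
  g_w\nu(R_w^v)\ge1-\beta/2 .
\end{equation}
The words fall into at most two classes, each with a single
function~$v$. In the second class the two coordinates are
interchanged.

In cases (a) and (b), take $v=0$ and let $R_w$ be the smallest open
axis-parallel rectangle containing $g_wB$. Then $R_w^v=R_w$ and
$\kappa=1$ works.

In case (c), let $\alpha_1\ge\alpha_2$ be the singular values of
$A_w$. Put $w$ in the first class if a major axis of $A_wB$ has slope
$s$ with $\abs{s}\le1$. The other words are treated in the same way
after interchanging coordinates. Define $v$ so that $v(X)$ is the
slope of~$V$. The functional $P(x)=x_2-sx_1$ vanishes on the major
axis, so
\[
  \abs{P(A_wy)}\le\sqrt2\,\alpha_2\abs{y}.
\]
Also $(A_wy)_1=a\langle e,y\rangle$ for some unit vector $e$ and some
$0<a\le\alpha_1$. For $\kappa\ge3$, set
\[
  R_w=g_w(0)+\{x:\abs{x_1}<a,\ \abs{P(x)}<\kappa\alpha_2\}.
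\]
This box contains $g_wB$ and satisfies the area bound.

Condition on $\omega|n=w$, and let $z$ be a unit vector spanning
$V^{(n)}$. Since $V$ is spanned by $A_wz$,
\[
  \abs{v(X)-s}\cdot2a
  =\frac{2a\,\abs{P(A_wz)}}{\abs{(A_wz)_1}}
  \le\frac{3\alpha_2}{\abs{\langle e,z\rangle}} .
\]
Thus $X\in R_w^v$ unless $\abs{\langle e,z\rangle}<3/\kappa$. The line
$V^{(n)}$ is independent of $\omega|n$, and its law is a fixed
atomless measure on a circle. For large $\kappa$, the exceptional
probability is therefore at most $\beta/2$, uniformly in~$e$. This
proves~\eqref{eq:boxes}.

\medskip\noindent
\textbf{Step 2: Doubling the mass of a set.}\;
Choose $\delta_0\in(0,1)$ such that $\lambda(G)<\delta_0$ implies
$\nu(G)\le\beta/2$. We claim that there is $C_1>1$ with the following
property. For every Borel set $E$ with $\nu(E)\le\beta$, there is a
Borel set $E'$ with
\begin{equation}\label{eq:double}
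  \nu(E')\ge2\nu(E),\qquad\lambda(E')\le C_1\lambda(E).
\end{equation}

The martingale $M_n=g_{\omega|n}\nu(E)=\PP(X\in E\mid\omega|n)$
converges to $\1_E(X)$ and satisfies $M_{n+1}\le M_n/q$. Let $\tau$ be
the first $n$ with $M_n>\beta$. Then $\tau\ge1$, and $M_\tau\le1/2$ on
$\{\tau<\infty\}$. Moreover, $\tau<\infty$ almost surely on
$\{X\in E\}$. Hence
\[
  \nu(E)=\E[M_\tau;\tau<\infty]\le\tfrac12\,\PP(\tau<\infty).
\]
Let $E'$ be the union of the boxes $R_w$ over all stopped words
$w=\omega|\tau$. Since $g_w\nu(R_w)=1$, we get
$\nu(E')\ge\PP(\tau<\infty)\ge2\nu(E)$.

For a stopped word, \eqref{eq:boxes} gives
$g_w\nu(E\cap R_w^v)>\beta/2$. By the choice of $\delta_0$,
\[
  \lambda(E\cap R_w^v)\ge\delta_0\abs{\det A_w}
  \ge\frac{\delta_0}{4\kappa}\,\lambda(R_w).
\]
Lemma~\ref{lem:cover}, applied to each class of words,
proves~\eqref{eq:double} with $C_1=720(4\kappa/\delta_0)^2$.

\medskip\noindent
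\textbf{Step 3: Iteration.}\;
By~\eqref{eq:double} and induction on $j\ge0$,
\[
  \lambda(E)<\delta_0C_1^{-j}\quad\Longrightarrow\quad
  \nu(E)\le\beta\,2^{-j}.
\]
Thus $\nu(E)\le C\lambda(E)^\alpha$ with $\alpha=\log2/\log C_1$.
Since $\lambda(f>t)\le1/t$, we obtain $\PP(f(X)>t)\le Ct^{-\alpha}$.
Therefore $\int f^p=\E f(X)^{p-1}<\infty$ for $1<p<1+\alpha$.
\end{proof}

\subsection{An entropy test for absolute continuity}

For a general law, a lower bound on the entropy under vanishing noise
is only a sufficient condition for a density. For the laws treated
here it is also necessary.

\begin{corollary}\label{cor:snr}
Let $X\sim\nu$, where $\nu$ is either the stationary law of
Definition~\ref{def:linear} with $\E(\log^+\abs{\xi})^2<\infty$, or a
self-affine measure whose matrices and weights are as in
Corollary~\ref{cor:separated} or Theorem~\ref{thm:plane}. Let $Z$ be
independent of $X$, with finite entropy and finite logarithmic moment.
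Then, as $\sigma\downarrow0$,
\[
  I(X;X+\sigma Z)-d\log(1/\sigma)\to H(X)-H(Z),
\]
and the limit is finite if and only if $\nu$ is absolutely continuous.
\end{corollary}

\begin{proof}
The left side equals $H(X+\sigma Z)-H(Z)$, so Lemma~\ref{lem:noise}
gives the limit. If $\nu$ has no density, then $H(X)=-\infty$.
Otherwise its density lies in some $L^p$ with $p>1$, and $H(X)$ is
finite.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Absolute continuity implies an $L^p$ density for invertible stable
linear systems with i.i.d.\ noise (Theorem~\ref{thm:linear}) and for
irreducible or diagonal planar self-affine measures
(Theorem~\ref{thm:plane}). For the linear systems, logarithmic moments
and finite initial entropy then make convergence in measure equivalent
to entropy convergence (Theorem~\ref{thm:state}).

We have not settled the question for all self-affine measures. In the
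plane, the one remaining case is that of matrices with exactly one
common invariant line. In dimension $d\ge3$ we assume Furstenberg's
conditions, and we treat the case where $X$ determines $\Xi$ only
under the hypothesis of Corollary~\ref{cor:separated}.

\begin{thebibliography}{99}

\bibitem{GH}
M.~Godavarti and A.~Hero, ``Convergence of differential entropies,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, 2004.

\bibitem{PP}
F.~J. Piera and P.~Parada, ``On convergence properties of Shannon
entropy,'' \emph{Probl. Inf. Transm.}, vol.~45, no.~2, 2009.

\bibitem{GGA}
H.~Ghourchian, A.~Gohari, and A.~Amini, ``Existence and continuity of
differential entropy for a class of distributions,'' \emph{IEEE
Commun. Lett.}, vol.~21, no.~7, 2017.

\bibitem{G}
M.~Godavarti, ``Convergence of differential entropies---II,''
arXiv:2602.13493, 2026.

\bibitem{SS}
P.~Shmerkin and B.~Solomyak, ``Absolute continuity of self-similar
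measures, their projections and convolutions,'' \emph{Trans. Amer.
Math. Soc.}, vol.~368, 2016.

\bibitem{V}
P.~P. Varj\'u, ``Absolute continuity of Bernoulli convolutions for
algebraic parameters,'' \emph{J. Amer. Math. Soc.}, vol.~32, 2019.

\bibitem{KK}
S.~Kittle and C.~Kogler, ``On $L^p$ density of self-similar measures
and Bernoulli convolutions,'' arXiv:2611.17277, 2026.

\bibitem{Ge}
F.~W. Gehring, ``The $L^p$-integrability of the partial derivatives of
a quasiconformal mapping,'' \emph{Acta Math.}, vol.~130, 1973.

\bibitem{NPV}
F.~Nazarov, Y.~Peres, and A.~Volberg, ``The power law for the Buffon
needle probability of the four-corner Cantor set,'' arXiv:0801.2942,
2008.

\bibitem{M}
G.~A. Margulis, ``Explicit constructions of concentrators,''
\emph{Probl. Peredachi Inf.}, vol.~9, no.~4, 1973.

\bibitem{L}
F.~Ledrappier, ``Positivity of the exponent for stationary sequences
of matrices,'' in \emph{Lyapunov Exponents}, Lecture Notes in Math.,
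vol.~1186. Springer, 1986.

\bibitem{CF}
A.~C\'ordoba and R.~Fefferman, ``A geometric proof of the strong
maximal theorem,'' \emph{Ann. of Math.}, vol.~102, 1975.

\bibitem{LL}
M.~Lacey and X.~Li, ``On a conjecture of E.~M. Stein on the Hilbert
transform on vector fields,'' \emph{Mem. Amer. Math. Soc.}, vol.~205,
2010.

\bibitem{BL}
P.~Bougerol and J.~Lacroix, \emph{Products of Random Matrices with
Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.

\bibitem{T}
L.~Tartar, ``H-measures, a new approach for studying homogenisation,
oscillations and concentration effects in partial differential
equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~115, 1990.

\bibitem{Gd}
P.~G\'erard, ``Microlocal defect measures,'' \emph{Comm. Partial
Differential Equations}, vol.~16, 1991.

\bibitem{LZ}
T.~Linder and R.~Zamir, ``On the asymptotic tightness of the Shannon
lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.

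\end{thebibliography}

\end{document}
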